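# The Round Complexity of Crowd Vetting in Synchronous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds a team of $n$ robots needs to identify all spoofed neighbors by sharing noisy trust observations. We work in the crowd vetting model of Mallmann-Trenn, Cavorsi and Gil, with independent private observations of quality $\varepsilon$ and simultaneous broadcasts. On a $\tau$-triangular graph in which each legitimate robot has at most $h$ undetectable malicious neighbors,

$$O\!\left(1+\frac{\log(2n/\delta)}{\tau\varepsilon^2}+\frac{\log(1+h^2/\tau^2)}{\varepsilon^2}\right)$$

rounds suffice for all legitimate robots to be correct with probability $1-\delta$. The previous bound had $\log(d/\tau)$ in the last term, where $d$ is the degree including all spoofed identities. We prove a matching lower bound for every algorithm when $\varepsilon\le 1/4$, $\delta\le 1/10$ and $n\ge2(h+\tau+1)$. Our algorithm shares one bit per neighbor, once, and does not know $\tau$, $h$ or $\varepsilon$. Its local computation is exponential in the degree, and no polynomial-time algorithm attains the bound unless planted cliques of size $n^{\alpha}$, $\alpha<1/2$, can be found efficiently.

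## I. Introduction

This paper asks how quickly a robot team can recover from a Sybil attack, in which an adversary transmits under many false identities. Wireless signals give each receiver weak evidence about whether a sender is genuine [2]. Robots can pool this evidence, but the robots offering opinions are the same ones being judged, and most of them may be fake. Speed matters in tasks such as flocking and tracking, where a team has only a short time to reject an attack.

Mallmann-Trenn, Cavorsi and Gil [1] proposed *FindSpoofedRobots*. Each robot screens its neighbors on its own and then takes a majority vote among those who pass. The main theorem of [1] gives a correct trust vector with probability $1-\delta$ after

$$\left\lceil\frac{\log\big(2ln/(\delta\varepsilon^2\tau)\big)}{\tau\varepsilon^2}+\frac{\log(2e^ed_L/\tau)}{\varepsilon^2}\right\rceil+1\tag{1}$$

rounds. Here $l$ is the number of legitimate robots, $d_L$ is their maximum degree, and $\tau$ is the margin by which legitimate common neighbors outnumber hidden adversaries.

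The first term of (1) reflects the gain from pooling. The second is the cost of screening. It grows as the attacker adds identities, and it remains of order at least $1/\varepsilon^2$ however large the team is. With $\sqrt n$ legitimate robots among $n$, the bound is of order $\log(n)/\varepsilon^2$, which robots achieve without sharing anything. We show that spoofed robots need not be screened out before opinions are shared, and that only hidden adversaries force a term of this kind.

### A. Contributions

All results assume independent private observations and simultaneous broadcasts (Assumptions 1 and 2).

1. **Upper bound (Theorem 1).** On every $\tau$-triangular graph, $\log(2e^ed_L/\tau)$ in (1) can be replaced by $\log(1+h^2/\tau^2)$, up to an absolute constant factor. Without hidden adversaries the term disappears. The new bound never exceeds (1) by more than a constant factor.
2. **Lower bound (Theorem 2).** For $\varepsilon\le1/4$, $\delta\le1/10$ and $n\ge2(h+\tau+1)$, no algorithm that makes all legitimate robots correct improves on our bound by more than a constant factor, even on the complete graph. The lower bound in [1] applies only to algorithms that share no observations.
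3. **Computation (Proposition 1).** Our decision rule takes exponential time. A polynomial-time rule with the same guarantee would find planted cliques below the $\sqrt n$ barrier.

## II. Related Work

The observation model comes from Gil et al. [2]. Yemini et al. [4] bound misclassification probabilities when each agent relies on its own observations, and Akgün et al. [5] show that trust can be learned over directed graphs in almost surely finite time. The closest successor of [1] is Dynamic Crowd Vetting [3], which treats robots performing random walks. It also screens and then votes, using on the order of $\varepsilon^{-2}\log(n/(\delta l))$ observations per screened pair. To our knowledge, (1) is the best previous bound for general $\tau$-triangular graphs.

Corruption detection [6] recovers most vertex types from mutual reports on an expander with a truthful majority. Alweiss [7] treats noisy reports and shows that a narrow majority forces a logarithmic number of repetitions. Steinhardt, Valiant and Charikar [8] tolerate a dishonest majority of raters and approximately recover the best items when raters are assigned at random. We need exact recovery on a fixed, arbitrary graph.

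We borrow several ideas:

- Forming candidates from untrusted data and choosing among them with a little trusted data is the semi-verified approach of [8], [9].
- Our denoiser is the specialists algorithm of Freund, Schapire, Singer and Warmuth [10]. Christiano [11] used online learning to give guarantees for every subset of honest users at once.
- Describing a set by a short greedy fingerprint goes back to Kleitman and Winston [12].
- Selection by local counting and pairwise tests follows Le Cam and Birgé [13].
- The attack by hidden adversaries adapts Huber's contamination argument [14], and the planted clique reduction is of a standard type [15].

The new step is Lemma 3, which combines the denoiser with triangularity to bound the number of plausible trust vectors at every distance from the truth.

## III. Problem Formulation

There are $n$ robots on a given undirected graph. The neighborhood $\mathcal N_i$ includes $i$. The robots are partitioned into three unknown sets:

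- the *legitimate* robots $L$, which follow the algorithm;
- the *detectable* adversaries $S$, which are spoofed or spawning robots;
- the *hidden* adversaries $H$, whose signals look legitimate but whose messages are arbitrary.

In a *round*, every robot broadcasts one message to its neighbors. Logarithms are natural.

**Definition 1 ($\tau$-triangular [1]).** Let $\tau\ge1$ be an integer. The graph is $\tau$-triangular at $i\in L$ if every $j\in\mathcal N_i$ satisfies

$$|\mathcal N_i\cap\mathcal N_j\cap L|-|\mathcal N_i\cap\mathcal N_j\cap H|\ge\tau .$$

It is $\tau$-triangular if this holds at every $i\in L$.

As in the analysis of [1], an opinion about $j$ counts only if it comes from a neighbor of $j$. The graph is used only to enforce this.

### A. Model of Threat Detection

**Assumption 1 (Observations).** In round $t$, robot $i$ obtains $X_j^t(i)\in[0,1]$ for each neighbor $j$. These variables are independent. For some $\varepsilon\in(0,1/2)$, their means are at least $1/2+\varepsilon$ if $j\in L\cup H$, and at most $1/2-\varepsilon$ if $j\in S$. We set $X_i^t(i)=1$.

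**Assumption 2 (Simultaneous broadcast).** Malicious robots may collude, and they know the graph, the partition and the algorithm. Their messages in round $t$ may depend on their own observations and randomness, and on all messages sent before round $t$. They learn about a legitimate robot's observations and coin flips only through those earlier messages.

Simultaneous broadcast is among the standing assumptions of [1], although the proof there does not need it. Ours does; see Section V-D.

**Problem 1.** Robot $i\in L$ must output a trust vector. The vector is *correct* if the set of trusted neighbors is exactly $\mathcal N_i\cap(L\cup H)$. We seek the least number of rounds that achieves this with probability $1-\delta$.

## IV. Algorithm

Fix a legitimate robot $i$, and put $V=\mathcal N_i$, $d=|V|$ and $\Lambda=\log(8d/\delta)$. For $U\subseteq V$, let $\sigma_U(j)=1$ if $j\in U$ and $\sigma_U(j)=-1$ otherwise.

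Each robot $k$ broadcasts a *report* $R_{kj}\in\{\pm1\}$ on each neighbor $j$. Let $\mathcal E$ be the set of pairs $(k,j)\in V^2$ with $j\in\mathcal N_k$ for which $i$ holds such a report, its own included. We call $k$ the row and $j$ the column. For $A,B,U\subseteq V$, define

$$\nu(A,B)=|\mathcal E\cap(A\times B)|,\qquad \operatorname{vote}_U(A,B)=\sum_{(k,j)\in\mathcal E\cap(A\times B)}\sigma_U(j)R_{kj}.$$

The algorithm tries every guess $(\tau,h)$. With $C=10^6$, a constant we have not optimized, each guess determines

$$g=C\Big(\frac{\Lambda}{\tau}+\log\Big(1+\frac{h^2}{\tau^2}\Big)\Big),\qquad \kappa=\frac{\tau}{400},\qquad \cosh\eta=e^{g},\qquad b=\tanh\frac\eta2,\tag{2}$$

where $\eta>0$.

**The denoiser.** For $W,Y\subseteq V$ we compute cleaned reports $P^{W,Y}\in\{\pm1\}^{\mathcal E}$. The computation uses two kinds of weighted experts, each of which is *awake* on some entries of $\mathcal E$.

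- For $A,U\subseteq V$, the *block expert* $(A,U)$ is awake on the rows in $A$ and predicts $\sigma_U(j)$ at $(k,j)$. Its initial weight is $d^{-|A|-|U\triangle W|}$.
- Let $s=\lceil\kappa\rceil$. For $j\in V$ and $A\subseteq Y$ with $|A|=s$, the *column expert* $(A,j)$ is awake on $A\times\{j\}$ and predicts $-\sigma_W(j)$. Its initial weight is $1/\big(d\binom{|Y|}{s}\big)$.

Process $\mathcal E$ in lexicographic order. At entry $(k,j)$:

1. Multiply by $e^{-\eta}$ the weight of each awake expert whose prediction differs from $R_{kj}$.
2. Rescale all awake experts by a common factor to restore their total weight.
3. Let $P^{W,Y}_{kj}$ be the sign that now has more awake weight, with ties going to $+1$.

Write $\operatorname{err}^{W,Y}(A,U)$ for the number of $(k,j)\in\mathcal E$ with $k\in A$ and $P^{W,Y}_{kj}\ne\sigma_U(j)$.

A pair $K\subseteq U\subseteq V$ represents the hypothesis that $K$ is legitimate, $U\setminus K$ is hidden, and $V\setminus U$ is detectable.

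**Definition 2 (Admissible).** The pair $(K,U)$ is *admissible* for the guess $(\tau,h)$ if:

- **(A1)** $|U\setminus K|\le h$, and $\nu(K,\{j\})-\nu(U\setminus K,\{j\})\ge\tau$ for all $j\in V$.
- **(A2)** $\operatorname{vote}_U(K\setminus D,D)\ge b\big(\nu(K\setminus D,D)-\kappa|D|\big)$ for all $D\subseteq V$.
- **(A3)** $\operatorname{err}^{W,Y}(A,U)\le\kappa\big(|A|+|Y|+|U\triangle W|\big)$ for all $A\subseteq K$ and $W,Y\subseteq V$.

Let $\mathcal U(\tau,h)$ be the family of sets $U$ such that $(K,U)$ is admissible for some $K$.

> **Algorithm 1: VetAndVerify at robot $i$**
>
> Input: a number of rounds $r\ge4$, and $\delta\in(0,1)$. Let $\rho$ be the largest odd integer with $3\rho+1\le r$. Except in step 2, broadcasts do not depend on observations.
>
> 1. Observe for $\rho$ rounds. Replace each observation $X$ by an independent bit that equals 1 with probability $X$. Set $R_{ij}=1$ if most of the bits for $j$ equal 1, and $R_{ij}=-1$ otherwise.
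> 2. Broadcast $(R_{ij})_{j\in V}$ and collect the neighbors' reports.
> 3. Observe for $2\rho$ more rounds. Let $Z_j$ and $Z'_j$ be the sums of $2X_j^t(i)-1$ over the first and the last $\rho$ of these rounds.
> 4. For each $1\le\tau\le d$ and $0\le h<d$ with $\mathcal U(\tau,h)\neq\emptyset$, nominate a set $U\in\mathcal U(\tau,h)$ maximizing $\sum_{j\in U}Z_j$. Also nominate the set that the majority rule of *FindSpoofedRobots* returns on $R$.
> 5. For distinct nominees $U,U'$, put $D=U\triangle U'$, $\zeta=\sum_{j\in D}\sigma_U(j)Z'_j$ and $\theta=\sqrt{6\rho|D|\Lambda}$. Say that $U$ *beats* $U'$ if $\zeta>\theta$, or if $|\zeta|\le\theta$ and $\operatorname{vote}_U(U\cap U',D)>0$.
> 6. Trust the nominee that beats all others. If there is none, trust any nominee.

Two sets cannot beat each other, so there is at most one winner. Exhaustive enumeration implements the algorithm with $2^{O(d)}$ arithmetic operations after step 3.

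### A. Algorithm Intuition

A robot's own observations may be too weak to judge any one neighbor. They can still separate two trust vectors that differ in $m$ places, with error $e^{-2\rho\varepsilon^2m}$. It is therefore enough that few plausible vectors lie at each distance $m$ from the truth.

Condition (A2) makes the legitimate robots' collective vote reliable, which keeps plausible vectors more than $\tau/2$ apart. Condition (A3) makes a typical cleaned row reliable by itself. Each disputed robot has at least $\tau$ observers, so $O(m/\tau)$ well-chosen rows describe most of a disagreement of size $m$. Naming those rows costs $O((m/\tau)\log d)$ bits, and this is how the degree enters the final bound.

## V. Theoretical Analysis

### A. Trust Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold. Let $i$ be a legitimate robot with $|\mathcal N_i|=d$ and at most $h$ hidden neighbors, and suppose the graph is $\tau$-triangular at $i$. For every

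$$r\ \ge\ r^*:=7+\left\lceil\frac{3C}{\varepsilon^2}\left(\frac{\log(8d/\delta)}{\tau}+\log\Big(1+\frac{h^2}{\tau^2}\Big)\right)\right\rceil,$$

*VetAndVerify* gives $i$ the correct trust vector with probability at least $1-\delta$.

Running the algorithm with $\delta/n$ makes all legitimate robots correct simultaneously and gives the bound in the abstract. Since the number of hidden neighbors and $\tau$ are both at most $d_L+1$, the bound is always within a constant factor of (1) or smaller.

The proof rests on three lemmas. Write $T=V\cap(L\cup H)$ for the correct answer.

**Lemma 1 (The truth is admissible).** Under the hypotheses of Theorem 1, $(L\cap V,T)$ is admissible for $(\tau,h)$ with probability at least $1-\delta/8$.

The other two lemmas are deterministic and hold for arbitrary reports.

**Lemma 2 (Separation).** Let $(K,U)$ and $(K_0,W)$ satisfy (A1) and (A2).

(a) If $D\subseteq V$ and $1\le|D|\le\tau/2$, then $\operatorname{vote}_U(U\setminus D,D)>0$. Consequently, either $U=W$ or $|U\triangle W|>\tau/2$.

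(b) For $D=U\triangle W$, we have $\nu(K\cap K_0,D)\le2\kappa|D|$.

(c) For $D=U\triangle W$, at most $2\kappa|D|$ entries of $\mathcal E$ in $(K\setminus D)\times D$ have $R_{kj}\ne\sigma_U(j)$.

**Lemma 3 (Counting).** For every $W\in\mathcal U(\tau,h)$ and $m\geq0$, at most $e^{gm}$ sets $U\in\mathcal U(\tau,h)$ satisfy $|U\triangle W|\le m$.

All proofs are in the Appendix.

### B. Example on the Complete Graph

On the complete graph, $\tau=l-h$. The table gives orders of magnitude for fixed $\delta\le1/10$, $\varepsilon\le1/4$ and large $n$. We omit the $\log(1/\varepsilon)$ contribution in (1).

| Team | Bound (1) | Theorems 1 and 2 |
|---|---|---|
| $l=\sqrt n,\ h=0$ | $\log(n)/\varepsilon^2$ | $1+\log(n)/(\sqrt n\,\varepsilon^2)$ |
| $l=\sqrt n,\ h=l/2$ | $\log(n)/\varepsilon^2$ | $1/\varepsilon^2$ |
| $l=n/10,\ h=0$ | $1/\varepsilon^2$ | $1+\log(n)/(n\varepsilon^2)$ |
| $l=n/10,\ h=l/2$ | $1/\varepsilon^2$ | $1/\varepsilon^2$ |

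For fixed $\varepsilon$ and $\delta$ and with $h\le l/2$, logarithmically many legitimate robots already give a constant number of rounds. No sharper analysis of the earlier algorithm could show this.

**Observation 1.** Let $\varepsilon\le1/4$ and $\delta<1/2$. On the complete graph with $l$ legitimate robots and no hidden adversaries, *FindSpoofedRobots* needs at least $\frac1{6\varepsilon^2}\log\frac{n-l}{4(l+1)}$ rounds in the worst case.

### C. Lower Bound for All Algorithms

**Theorem 2.** Let $\varepsilon\le1/4$, $\delta\le1/10$ and $n\ge2(h+\tau+1)$. Consider any $r$-round algorithm on the complete graph with $n$ robots. It may be randomized, know all parameters and send arbitrary messages. Suppose that, under Assumptions 1 and 2, all legitimate robots are correct with probability at least $1-\delta$ on every $\tau$-triangular instance with at most $h$ hidden adversaries. Then

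$$r\ \ge\ \frac1{84\,\varepsilon^2}\left(\frac{\log(n/\delta)}{\tau}+\log\Big(1+\frac{h^2}{\tau^2}\Big)\right).$$

In this range, Theorems 1 and 2 determine the worst-case round complexity up to an absolute constant, jointly in $n,\tau,h,\varepsilon$ and $\delta$.

### D. Role of the Assumptions

**Computation.** In the planted clique problem, a clique is added on $l$ random vertices of $G(n,1/2)$. It is conjectured that no polynomial-time algorithm finds a clique of that size when $l=\lceil n^\alpha\rceil$ with $0<\alpha<1/2$; see [16] for the $\sqrt n$ threshold of known methods.

**Proposition 1.** Fix $r$ and a rational $\varepsilon\le1/(24r)$. Suppose an $r$-round algorithm with polynomial-time local computation makes all legitimate robots correct with probability at least $9/10$ on complete graphs with $l=l(n)$ legitimate robots and $h=0$. Then a randomized polynomial-time algorithm solves planted clique of size $l$ with probability at least $9/10$.

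For $l=\lceil n^\alpha\rceil$, any fixed $\varepsilon$ and large $n$, Theorem 1 gives $r^*=8$. Under the conjecture, therefore, no polynomial-time algorithm is within a constant factor of Theorem 1 for all parameters.

**Simultaneity.** Assumption 2 enters the proof of Theorem 1 only in verifying (A3). Suppose malicious robots could hear the legitimate reports before choosing their own. We do not prove Theorem 1 in that setting. However, the extra nominee in step 4 preserves the earlier guarantee. For $r\ge r^*$, *VetAndVerify* then fails with probability at most $\delta$ plus the failure probability of *FindSpoofedRobots* on the $\rho$ rounded observations. We justify this after the proof of Theorem 1.

### E. Unknown $r^*$

If $r^*$ is unknown, one can double the budget, as in [1]. For $t=2,3,\dots$, run the algorithm on fresh observations with $2^t$ rounds and parameter $\delta/(2t^2)$. By a union bound, with probability $1-\delta$ every run with

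$$2^t\ge r^*+1+3C\log(2t^2)/(\tau\varepsilon^2)$$

is correct. Hence the latest output is correct at all times after $O\big(r^*+\log(2/\varepsilon)/(\tau\varepsilon^2)\big)$ rounds. The additional term also appears in (1).

## VI. Conclusion

With private observations and simultaneous broadcasts, spoofed identities affect the round complexity of crowd vetting only through $\log(n)/(\tau\varepsilon^2)$. Hidden adversaries add a cost determined by $h/\tau$. Both terms are necessary in the range of Theorem 2. It remains open whether the same bound holds against adversaries who hear the current round before speaking, and for which $\tau$ it can be attained in polynomial time.

## Appendix

### A. Proofs

Put $x=h/\tau$. The parameters in (2) satisfy

$$g\kappa\ge6\Lambda,\qquad \eta b\ge g,\qquad (1-b)h\le b\kappa.\tag{3}$$

The first inequality is immediate. The second holds because concavity gives $g=\int_0^\eta\tanh u\,du\le\eta\tanh(\eta/2)$. For the third, $e^{2g}\ge1+2Cx^2$, so

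$$\frac b{1-b}=\frac{e^\eta-1}2\ge\frac{\sinh\eta}2=\frac{\sqrt{e^{2g}-1}}2\ge400x=\frac h\kappa .$$

We also record two properties of the denoiser. First, the total weight never changes, and it is at most $(1+1/d)^{2d}+1\le9$.

Second, suppose an awake expert predicts $\sigma$ at $(k,j)$. Let $o$ and $o'$ be the ratios of the awake weight on $-\sigma$ to the awake weight on $\sigma$, before and after the update. Block experts of both signs are always awake, so these ratios are well defined. Then

$$o'=o\,e^{-\eta\sigma R_{kj}},\qquad \frac{\text{new weight of the expert}}{\text{old weight of the expert}}=\frac{1+o}{1+o'},\qquad P_{kj}\neq\sigma\ \Rightarrow\ o'\ge1.\tag{4}$$

#### Proof of Lemma 1

The choice of $r^*$ gives $\rho\varepsilon^2\ge g$. Write $K=L\cap V$. For $k\in K$, Lemma 4 below gives $\mathbb E[\sigma_T(j)R_{kj}]\ge\sqrt{1-e^{-2g}}=\tanh\eta$. Hence, for $0\le t\le\eta$,

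$$\mathbb E\,e^{-t\sigma_T(j)R_{kj}}\le\cosh t-\tanh\eta\,\sinh t=\frac{\cosh(\eta-t)}{\cosh\eta}.\tag{5}$$

These reports are mutually independent.

*Condition (A1).* All reports of legitimate robots are present, and hidden robots count only in columns of their neighbors. So (A1) follows from triangularity.

*Condition (A2).* At $t=\eta/2$, the right side of (5) equals $\exp\big(-\int_{\eta/2}^\eta\tanh u\,du\big)\le e^{-\eta b/2}$. By Markov's inequality and (3), condition (A2) fails for a given nonempty $D$ with probability at most $e^{-\eta b\kappa|D|/2}\le e^{-3\Lambda|D|}$. The sum over all such $D$ is at most $\sum_{z\ge1}(de^{-3\Lambda})^z\le\delta/16$.

*Condition (A3).* By Assumption 2, the malicious reports are independent of the legitimate ones. Condition on the malicious reports, including which of them are missing. Fix $W,Y\subseteq V$ and $A\subseteq K$, and put $z=|A|+|Y|+|T\triangle W|$. The case $z=0$ is trivial.

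Follow the block expert $(A,T)$. At an entry where it is awake, $o$ is determined by earlier entries. So (5) with $t=\eta$ gives $\mathbb E[o'\mid\text{past}]\le e^{-g}o$.

Let $a=(1+e^g)/2\ge e^{g/2}$, and let $I$ indicate that $P^{W,Y}_{kj}\ne\sigma_T(j)$. Since $I=1$ implies $o'\geq 1$,

$$a^I(1+o')\le1+(2a-1)o'=1+e^go'.$$

Thus $a^I(1+o')/(1+o)$ has conditional expectation at most 1. Multiplying over the awake entries and using (4),

$$\mathbb E\left[a^{\operatorname{err}^{W,Y}(A,T)}\cdot\frac{\text{initial weight}}{\text{final weight}}\right]\le1 .$$

The initial weight is at least $d^{-z}$ and the final weight is at most 9. Therefore

$$\mathbb P\big[\operatorname{err}^{W,Y}(A,T)>\kappa z\big]\le9d^ze^{-g\kappa z/2}\le9d^ze^{-3\Lambda z}.$$

At most $(3d)^z$ triples $(A,Y,W)$ have a given value of $z$. So (A3) fails with probability at most $9\sum_{z\ge1}(3d^2e^{-3\Lambda})^z\le\delta/16$. ∎

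#### Proof of Lemma 2

(a) Let $y=\nu(U\setminus K,D)\le h|D|$. By (A1),

$$\nu(K\setminus D,D)\ge y+\tau|D|-|D|^2\ge y+\tau|D|/2.$$

The rows in $U\setminus K$ contribute at least $-y$ to the vote. By (A2) and (3),

$$\operatorname{vote}_U(U\setminus D,D)\ge b\big(y+\tau|D|/2-\kappa|D|\big)-y\ge b(\tau/2-2\kappa)|D|>0.$$

Now let $D=U\triangle W$. Then $U\setminus D=W\setminus D$, and $\sigma_U=-\sigma_W$ on $D$. The votes for $U$ and $W$ are thus negatives of each other and cannot both be positive. This proves the consequence.

(b) We have the disjoint unions

$$K\setminus D=(K\cap K_0)\cup\big(K\cap(W\setminus K_0)\big),\qquad K_0\setminus D=(K\cap K_0)\cup\big(K_0\cap(U\setminus K)\big).$$

Let $u=\nu(K\cap K_0,D)$. Let $y\le2h|D|$ be the number of entries in the columns of $D$ from the other two parts. Add (A2) for the two pairs. The rows in $K\cap K_0$ cancel on the left side, so

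$$y\ge b(2u+y-2\kappa|D|).$$

By (3), $2bu\le(1-b)y+2b\kappa|D|\le4b\kappa|D|$.

(c) Let $N=\nu(K\setminus D,D)$. By (b), $N\le(2\kappa+h)|D|$. By (A2) and (3), the number of disagreeing entries is

$$\tfrac12\big(N-\operatorname{vote}_U(K\setminus D,D)\big)\le\tfrac12\big((1-b)N+b\kappa|D|\big)\le2\kappa|D|.\qquad∎$$

#### Proof of Lemma 3

Write $\mathcal U=\mathcal U(\tau,h)$. For real $m\geq 0$, let $f(m)$ be the largest number of members of $\mathcal U$ within Hamming distance $m$ of a single member. By Lemma 2(a), $f(m)\le1$ for $m\le\tau/2$. We show that

$$f(m)\le e^{400gm/C}f(m/2)\qquad\text{for }m>\tau/2.\tag{6}$$

Iterating (6) gives $f(m)\le e^{800gm/C}\le e^{gm}$, as required.

Fix $m>\tau/2$ and an admissible pair $(K_0,W)$, and put $Y=W\setminus K_0$. Let $(K,U)$ be admissible, with $D=U\triangle W$ of size at most $m$. We construct an approximation of $D$ that has few possible values.

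Note that $K\setminus K_0=(K\setminus W)\cup(K\cap Y)$ and $K\setminus W\subseteq D$. Split $K\setminus K_0$ into two sets:

$$(A,A')=\begin{cases}(K\setminus K_0,\ \emptyset)&\text{if }h\le2m,\\(K\setminus W,\ K\cap Y)&\text{if }h>2m.\end{cases}$$

In both cases $|A|\le3m$.

*Step 1: the rows in $A$.* Let

$$F_k=\{j:(k,j)\in\mathcal E,\ P^{W,\emptyset}_{kj}\ne\sigma_W(j)\}.$$

The number of errors of the cleaned row $k$ with respect to $U$ is

$$\mu_k=|F_k\setminus D|+|\{j\in D\setminus F_k:(k,j)\in\mathcal E\}|.$$

By (A3), $\sum_{k\in A}\mu_k\le4\kappa m$.

Start with $D_1=\emptyset$. While some $k\in A$ satisfies

$$|(F_k\cap D)\setminus D_1|\ge\kappa+8|F_k\setminus D|,$$

replace $D_1$ by $D_1\cup F_k$. The left sides at the successive steps sum to at most $m$. So there are at most $m/\kappa$ steps, and $|D_1\setminus D|\le m/8$.

At termination, $\nu(\{k\},D\setminus D_1)\le\kappa+8\mu_k$ for every $k\in A$. Hence

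$$\nu(A,D\setminus D_1)\le35\kappa m.\tag{7}$$

The sets $F_k$ do not depend on $(K,U)$. Therefore $D_1$ has at most $(d+1)^{m/\kappa}\le e^{400m\Lambda/\tau}$ possible values.

*Step 2: the rows in $A'$.* If $h\le2m$, put $D_2=\emptyset$. Otherwise $h>2m>\tau$, so $x>1$. Let

$$F'_k=\{j:(k,j)\in\mathcal E,\ P^{W,Y}_{kj}\ne\sigma_W(j)\}.$$

We first claim that, for each column $j$,

$$\big|\{k\in Y:(k,j)\in\mathcal E,\ R_{kj}\ne\sigma_W(j),\ j\notin F'_k\}\big|<\kappa.\tag{8}$$

If not, choose $s=\lceil\kappa\rceil$ such rows and consider the column expert they define. At each of its $s$ entries it agrees with $R_{kj}$ but not with $P^{W,Y}_{kj}$. By (4), its weight is multiplied each time by

$$\frac{1+e^\eta o'}{1+o'}\ge\frac{1+e^\eta}2\ge\cosh\eta=e^g.$$

Since $|Y|\le h$, its final weight is at least $d^{-1}\big(e^g\kappa/(eh)\big)^s$. This exceeds 9, because

$$\frac{\log(9d)}\kappa+\log\frac{eh}\kappa\le\frac{800\Lambda}\tau+15\log(1+x^2)<g.$$

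The total weight is at most 9, so (8) holds.

Call $k\in Y$ *light* if $|F'_k|\le4h$, and *heavy* otherwise. By (A3), $\operatorname{err}^{W,Y}(A',U)\le\kappa(2h+m)\le3\kappa h$. A heavy row makes more than $4h-m>3h$ errors with respect to $U$. So $A'$ contains at most $\kappa$ heavy rows.

Let $Q$ be the set of columns that lie in $F'_k$ for more than $\kappa$ light rows $k\in Y$. Then $|Q|\le4h^2/\kappa$, and $Q$ does not depend on $(K,U)$. Put $D_2=D\cap Q$.

Every entry of $\mathcal E$ in $A'\times(D\setminus Q)$ is of one of four kinds.

- $R_{kj}=\sigma_W(j)$. There are at most $2\kappa m$ of these by Lemma 2(c), since $A'\subseteq K\setminus D$.
- $R_{kj}\neq\sigma_W(j)$ and $j\notin F'_k$. There are at most $\kappa$ per column by (8).
- $j\in F'_k$ and $k$ is heavy. There are at most $\kappa$ per column.
- $j\in F'_k$ and $k$ is light. There are at most $\kappa$ per column, since $j\notin Q$.

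Thus

$$\nu(A',D\setminus D_2)\le5\kappa m,\tag{9}$$

which is also trivially true when $h\le2m$. For $h>2m$, the set $D_2$ is a subset of $Q$ of size at most $m$. As $m>\tau/2$, its number of possible values is at most

$$\Big(\frac{4eh^2}{\kappa m}\Big)^m\le(3200\,e\,x^2)^m\le e^{15m\log(1+x^2)}.$$

*Step 3: combining the two.* Let $\widehat D=D_1\cup D_2$ and $B=D\setminus\widehat D$. By (A1), Lemma 2(b), (7) and (9),

$$\tau|B|\le\nu(K,B)\le(2+35+5)\kappa m .$$

So $|B|\le m/8$. Also $|\widehat D\setminus D|=|D_1\setminus D|\le m/8$, and hence $|D\triangle\widehat D|\le m/4$.

There are at most $e^{400gm/C}$ possible sets $\widehat D$. Two members of $\mathcal U$ with the same $\widehat D$ are within distance $m/2$ of each other, so each value of $\widehat D$ accounts for at most $f(m/2)$ members. This proves (6). ∎

#### Proof of Theorem 1

We may take $h$ to be the actual number of hidden neighbors, so that $(\tau,h)$ is one of the guesses. Condition on reports for which $(L\cap V,T)$ is admissible. The sums $Z$ and $Z'$ are independent of the reports and of each other.

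*The set $T$ is nominated.* Let $U\in\mathcal U(\tau,h)$, with $D=U\triangle T$ of size $m\geq 1$. By Lemma 2(a), $m>\tau/2$. The set $U$ scores at least as much as $T$ only if $\sum_{j\in D}\sigma_T(j)Z_j\le0$.

This sum has $\rho m$ independent terms in $[-1,1]$, each with mean at least $2\varepsilon$. By Hoeffding's inequality, the event has probability at most $e^{-2\rho\varepsilon^2m}\le e^{-2gm}$. By Lemma 3, $T$ is the nominee for $(\tau,h)$ except with probability

$$\sum_{\tau/2<m\le d}e^{gm}e^{-2gm}\le de^{-g\tau/2}\le de^{-3\Lambda}.$$

*The set $T$ wins.* Condition also on $Z$, and suppose $T$ is nominated. There are at most $d^2$ other nominees. For each such $U'$, let $D$, $\zeta$ and $\theta$ be as in step 5, with $U=T$. By Hoeffding's inequality,

$$\zeta>2\varepsilon\rho|D|-\theta$$

except with probability $e^{-3\Lambda}$. Assume this inequality holds.

- If $|D|>\tau/2$, then $\varepsilon^2\rho|D|\ge g\tau/2\ge6\Lambda$. So $\varepsilon\rho|D|\ge\theta$, and hence $\zeta>\theta$.
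- If $|D|\le\tau/2$, then $\zeta>-\theta$. Moreover $\operatorname{vote}_T(T\cap U',D)>0$ by Lemma 2(a), since $T\cap U'=T\setminus D$.

In both cases $T$ beats $U'$. The total failure probability is at most $\delta/8+(d+d^2)e^{-3\Lambda}\le\delta$. ∎

The argument that $T$ wins uses only (A1), (A2) and the independence of $Z'$ from the nominees. These hold even if the malicious reports depend on the legitimate ones. In that setting, $T$ therefore still wins, up to the same error probability, whenever *FindSpoofedRobots* nominates it. This is the claim in Section V-D.

#### Proof of Theorem 2

All observations will be Bernoulli with mean exactly $1/2\pm\varepsilon$. We prove the two terms separately.

*The first term.* Fix a set $B$ of $\tau$ robots and some $i\in B$. In world 0, $L=B$. In world $j$, for $j\notin B$, $L=B\cup\{j\}$. All other robots are detectable.

Each detectable robot runs the algorithm on invented observations, with mean $1/2+\varepsilon$ for members of $B$ and mean $1/2-\varepsilon$ for all other robots. The real observations of $j$ in world $j$ have this same law. So the inputs in worlds $j$ and 0 differ in law only in the $\tau r$ observations of $j$ made by $B$. This gives

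$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\tau r\cdot2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\tau r\varepsilon^2.$$

Let $E_j$ be the event that $i$ trusts exactly $B\cup\{j\}$. These events are disjoint, and each is an error in world 0. Hence some $j$ has $\mathbb P_0(E_j)\le\delta/(n-\tau)\le2\delta/n$, while $\mathbb P_j(E_j)\ge1-\delta$. By data processing, and since $n/\delta\ge20$,

$$16\tau r\varepsilon^2\ge0.9\log\frac n{2\delta}-\log2\ge\frac13\log\frac n\delta.\tag{10}$$

*The second term.* Assume $h\ge1$, and put $\ell=h+\tau$. Fix a set $O$ of $\ell+h$ robots and a target $j\notin O$. A uniformly random $h$-subset of $O$ is hidden, and the rest of $O$ is legitimate. Robots outside $O\cup\{j\}$ are detectable and send blank messages.

In world $+$, the target is legitimate. In world $-$, it is detectable and runs the algorithm on invented observations with the same law as in world $+$. Both worlds are $\tau$-triangular.

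Let $\pi_\pm$ be the law of one robot's $r$ observations of $j$ in world $\pm$, and let $v$ be the total variation distance between these two laws. Write

$$\pi_\pm=(1-v)\pi_0+v\,\pi'_\pm$$

for probability distributions $\pi_0,\pi'_+,\pi'_-$. The hidden robots run the algorithm faithfully, except that they forge their observations of $j$ in advance, as follows.

In world $+$, a number $a_+\sim\operatorname{Bin}(\ell,v)$ of the legitimate robots in $O$ draw from $\pi'_+$, and the rest draw from $\pi_0$. The adversary independently samples $a_-\sim\operatorname{Bin}(\ell,v)$. It lets $\min(a_-,h)$ randomly chosen hidden robots draw from $\pi'_-$, and lets the rest draw from $\pi_0$. World $-$ is the mirror image.

The pair $(a_+,a_-)$ has the same law in both worlds. Given this pair, if both numbers are at most $h$, then in either world a uniformly random arrangement of $O$ has $a_+$ draws from $\pi'_+$, $a_-$ draws from $\pi'_-$, and the rest from $\pi_0$. The executions then have the same law.

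Suppose $v\le h/\ell$. By Fact 1, both numbers are at most $h$ with probability at least $1/4$. Let $E$ be the event that more than half of the copies of the algorithm run in $O$ trust $j$. Since $\ell>h$, success implies $E$ in world $+$ and its complement in world $-$. Therefore

$$2\delta\ge\mathbb P_+(E^c)+\mathbb P_-(E)\ge1/4,$$

a contradiction. Hence $v>h/\ell$. By Fact 2,

$$6r\varepsilon^2\ge\log\frac1{1-v^2}\ge\log\Big(1+\frac{x^2}{1+2x}\Big)\ge\frac16\log(1+x^2).\tag{11}$$

For the last step, use $x^2/(1+2x)\ge x^2/3$ and concavity when $x\le1$. When $x\ge1$, use $x^2/(1+2x)\ge x/3$ and $(1+x/3)^6\ge1+x^2$.

Inequalities (10) and (11) bound the two terms in the theorem by $48r\varepsilon^2$ and $36r\varepsilon^2$ respectively. Adding them completes the proof. ∎

#### Proof of Observation 1

Use Bernoulli observations with mean $1/2\pm\varepsilon$, and let all detectable robots vote against every legitimate robot. With $r$ observations, a detectable robot passes the screening of robot $i$ with probability $p=\mathbb P[\operatorname{Bin}(r,1/2-\varepsilon)\ge r/2]$.

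The two error probabilities of the screening test sum to at most $2p$ and to at least $1-v$, with $v$ as in Fact 2. So

$$p\ge\frac{1-v}2\ge\frac{1-v^2}4\ge\frac{e^{-6r\varepsilon^2}}4.$$

If $r$ is below the stated bound, then $(n-l)p\ge l+1$. By Fact 1, with probability at least $1/2$ more than $l$ detectable robots pass, and they outvote the legitimate ones. ∎

#### Proof of Proposition 1

Let $\gamma_\pm=\operatorname{Ber}(1/2\pm\varepsilon)^{\otimes2r}$. Pointwise, $\gamma_+/\gamma_-\le e^{16r\varepsilon}<2$, so $2\gamma_--\gamma_+$ is a probability distribution.

Given a planted clique instance, generate the $2r$ mutual observations of each pair of vertices independently. Use $\gamma_+$ if the pair is an edge, and $2\gamma_--\gamma_+$ otherwise. Conditional on the planted set, pairs inside it have law $\gamma_+$ and all other pairs have law $\gamma_-$, independently.

Simulate all $n$ robots on these observations, cutting each off at the polynomial time bound. This is a valid execution in which the planted set is $L$, and the other robots are detectable and run the algorithm on invented observations. With probability at least $9/10$, every member of $L$ outputs $L$. Return any output that is a clique of size $l$. ∎

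### B. Auxiliary Claims

**Lemma 4.** Let $\rho$ be odd. Suppose $\rho$ independent bits are each correct with probability at least $1/2+\varepsilon$. Then their majority is correct with probability at least $\frac12\big(1+\sqrt{1-e^{-2\rho\varepsilon^2}}\big)$.

*Proof.* By monotonicity, assume that each probability equals $1/2+\varepsilon$. Write $\rho=2k+1$ and

$$\beta(u)=2\,\mathbb P[\operatorname{Bin}(\rho,(1+u)/2)>k]-1.$$

Then $\beta(0)=0$, $\beta(1)=1$, and $\beta'(u)=c(1-u^2)^k$ for some $c>0$. So $\beta$ is concave on $[0,1]$, and $\beta(u)/u$ is nonincreasing.

The function $G(u)=\beta(u)^2-1+(1-u^2)^{k+1}$ vanishes at 0 and 1, and

$$G'(u)=2u(1-u^2)^k\big(c\beta(u)/u-k-1\big).$$

This derivative changes sign at most once, from positive to negative, so $G\ge0$ on $[0,1]$. Hence $\beta(2\varepsilon)^2\ge1-(1-4\varepsilon^2)^{k+1}\ge1-e^{-2\rho\varepsilon^2}$. ∎

**Fact 1 ([17]).** If a binomial distribution has an integer mean, then that mean is a median.

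**Fact 2.** Let $v$ be the total variation distance between $\operatorname{Ber}(1/2+\varepsilon)^{\otimes r}$ and $\operatorname{Ber}(1/2-\varepsilon)^{\otimes r}$. For $\varepsilon\le1/4$,

$$1-v^2\ge(1-4\varepsilon^2)^r\ge e^{-6r\varepsilon^2}.$$

This is the standard inequality $1-\mathrm{TV}(p,q)^2\ge\big(\sum\sqrt{pq}\big)^2$, applied to product measures.

**Fact 3 (Hoeffding [18]).** A sum of $N$ independent variables in $[-1,1]$ falls at least $\theta$ below its mean with probability at most $e^{-\theta^2/(2N)}$.
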